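# On the Limits of Convex Region-Based Approximations for Learning Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimators of Ising graph structure that maximize an $\ell_1$-regularized likelihood in which the partition function is replaced by a provably convex region-based approximation. For the tree-reweighted approximation, the estimator is known to be covariance thresholding. We ask whether larger regions do better. For $p$ variables, regions of size at most $k$, and weights that treat the variables symmetrically, we show that the same closed form holds in every edge coordinate, up to an error $O(\sqrt{k/p})$. This needs only bounds on the means and on the row sums of the thresholded covariance. For bounded degrees the error is $O(k/p)$, which is optimal. We then allow arbitrary weights, and show that recovering a simple family of forests with three edges requires $k\ge(2p+2)/3$. This bound is exact. In contrast, regions of size two recover every forest when their weights are optimized jointly with the parameters.

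## 1. Introduction

An Ising model over $X=(X_1,\dots,X_p)$ is specified by an undirected graph on $V=\{1,\dots,p\}$, with a parameter for each node and each edge. Structure learning asks for this graph given $n$ independent samples. A natural approach fits a model on the complete graph by $\ell_1$-regularized maximum likelihood, with a variational approximation in place of the intractable partition function.

Yang & Ravikumar (2011) studied this class of estimators. Building on the pseudo-moment matching of Wainwright et al. (2003), they found that the tree-reweighted (TRW) approximation gives a closed form: the estimator thresholds the sample covariances. They proposed designing approximations that recover the graph under weaker conditions. There is much room for improvement, since thresholding fails as soon as an indirect correlation exceeds a direct one (Bento & Montanari, 2009).

In inference, the standard way to improve on TRW is to use larger regions, as in hypertree-reweighted bounds (Wainwright et al., 2005), convex Kikuchi free energies (Heskes, 2006; Loh & Wibisono, 2014) and conditional entropy decompositions (Globerson & Jaakkola, 2007). A region with three variables can already express that two of them are correlated only through the third. One might therefore expect the reduction to thresholding to be an accident of pairwise regions. *How large must the regions be before the estimator does better than thresholding?*

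To our knowledge this has not been asked. Wainwright (2006) shows that convex surrogates give inconsistent parameters on a known graph, and Heinemann & Globerson (2011) show that Bethe learning can fail to match moments. Neither result concerns support recovery. The graphical lasso agrees with thresholding under certain conditions (Fattahi & Sojoudi, 2019), but it has no region size to increase. Learning from sufficient statistics is hard in general (Bresler et al., 2014; Montanari, 2015), but this says nothing about easy models such as forests. Efficient algorithms for all bounded-degree models exist, and use full samples or higher moments (Bresler, 2015; Vuffray et al., 2016; Jayakumar et al., 2026).

We show that the regions must contain a constant fraction of all the variables. The reason is that an approximation that does not know the graph must spread its weight over all regions, and a typical region containing a given pair contains none of that pair's neighbors. We first turn this into an elementwise bound, which extends the TRW closed form to symmetric approximations with regions of size $o(p)$. We then drop symmetry, and determine how much regions of size $k$ can gain over thresholding on a forest with three edges. Finally, we observe that the obstruction on forests disappears when the weights are allowed to depend on the parameters.

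## 2. Review, Setup and Notation

### 2.1. Ising Models

For $x\in\{-1,+1\}^p$, let $\phi(x)=\{x_s;\ x_sx_t,\ s<t\}$ and $\mathbb P_\theta(x)=\exp(\langle\theta,\phi(x)\rangle-A(\theta))$. We write $H$ for entropy and $I$ for mutual information, with natural logarithms. On a forest with zero node parameters, an edge has correlation $\tanh\theta_{st}$, and correlations multiply along paths.

### 2.2. Variational Approximations

Fix a collection of subsets of $V$, called regions, that contains all pairs and is closed under taking subsets. A *pseudomarginal* $\mu$ assigns a distribution $\mu_S$ to each region $S$, consistently on overlaps. We write $\langle\theta,\mu\rangle$ for the pairing of $\theta$ with the first and second moments of $\mu$.

Given $W\subseteq V$ and a law $q$ for $X_W$, *resampling $W$ from $q$* replaces every $\mu_S$ by $\mu_{S\setminus W}\otimes q_{S\cap W}$. Let $\mathcal L$ be any nonempty compact convex set of pseudomarginals that is closed under resampling. The local consistency polytope and the exact marginal polytope both qualify. We consider the approximations

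$$B(\theta)=\max_{\mu\in\mathcal L}\ \langle\theta,\mu\rangle+H_\alpha(\mu),\qquad H_\alpha(\mu)=\sum_{v\in V}\sum_{T\subseteq V\setminus\{v\}}\alpha_{v,T}\,H(X_v\mid X_T).\tag{1}$$

Here $\alpha_{v,T}\ge0$, and $T\cup\{v\}$ is a region whenever $\alpha_{v,T}>0$. We exclude the trivial case in which only $T=\emptyset$ has positive weight.

Conditional entropy is concave, so $H_\alpha$ is concave. Following Weiss et al. (2007), we call (1) *provably convex*. By the chain rule, this class contains the tree- and hypertree-reweighted entropies, all nonnegative sums of region entropies, and the exact entropy. It also contains the Kikuchi entropies certified concave by the criteria of Pakzad & Anantharam (2005), Heskes (2006) and Loh & Wibisono (2014), which offset negative counting numbers against positive ones of larger regions.

The approximation has *order* $k$ if $\alpha_{v,T}=0$ whenever $|T|\ge k$, so that each term involves at most $k$ variables. It is *symmetric* if $\alpha_{v,T}=\alpha_{|T|}$, which is the natural choice when the graph is unknown. For a pair or triple $U$, define

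$$w_U=\sum_{v\in U}\ \sum_{T\supseteq U\setminus\{v\}}\alpha_{v,T}.\tag{2}$$

For TRW, $w_{st}$ is the edge appearance probability. In the symmetric case all pairs have the same weight, which we denote by $w>0$.

## 3. Graphical Model Selection

Let $\hat\phi$ be the average of $\phi$ over $n$ samples from a model with edge set $E^*$. For $\lambda>0$, the estimator is

$$\hat\theta\in\arg\min_\theta\ -\langle\theta,\hat\phi\rangle+B(\theta)+\lambda\sum_{s<t}|\theta_{st}|,\qquad \hat E=\{(s,t):\hat\theta_{st}\ne0\}.\tag{3}$$

Let $m_s=\hat\phi_s$ and $C_{st}=\hat\phi_{st}-m_sm_t$ be the sample means and covariances. The subgradients of $B$ are the moments of the maximizers in (1). Hence $\hat\theta$ solves (3) if and only if some maximizer $\hat\mu$ of (1) at $\hat\theta$ has means $m_s$ and covariances $c_{st}$ satisfying

$$|C_{st}-c_{st}|\le\lambda,\qquad c_{st}=C_{st}-\lambda\,\mathrm{sign}(\hat\theta_{st})\ \text{ if }\hat\theta_{st}\neq0.\tag{4}$$

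We then call $(\hat\theta,\hat\mu)$ an *optimal pair*. We do not assume that it is unique.

## 4. A Closed Form for Larger Regions

Let $R_{st}=\mathrm{sign}(C_{st})\max\{|C_{st}|-\lambda,0\}$ be the soft-thresholded covariance. For a pair $(s,t)$, define

$$q_c(x_s,x_t)=\frac{(1+m_sx_s)(1+m_tx_t)+c\,x_sx_t}{4},\qquad g_{st}(c)=\frac14\sum_{x_s,x_t}x_sx_t\log q_c(x_s,x_t).$$

Thus $q_c$ is the law of two spins with the sample means and covariance $c$, and $g_{st}(c)$ is its coupling. In this notation, the TRW closed form of Yang & Ravikumar (2011) reads $c_{st}=R_{st}$ and $\hat\theta_{st}=w_{st}\,g_{st}(R_{st})$.

That formula holds because the TRW dual problem separates over pairs. With larger regions it does not separate, and it involves higher-order pseudomarginals that are not given by the data. We show that the formula nevertheless survives, under two assumptions.

**Assumption 1.** For some $\gamma\in(0,1]$, we have $|m_s|\le1-\sqrt\gamma$ for all $s$.

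**Assumption 2.** For some $\sigma\in(0,1)$, we have $\sum_{t:(s,t)\in\hat E}|R_{st}|\le(1-\sigma)\gamma/2$ for all $s$.

Let $d\ge1$ bound the degrees of the graph $\{(s,t)\in\hat E:R_{st}\neq0\}$. Dropping the restriction to $\hat E$ gives a sufficient condition, and a value of $d$, that can be read off the data. Assumption 2 limits only the excess of the covariances over $\lambda$. The covariances themselves may be large.

**Theorem 1.** *There is a constant $K=K(\gamma,\sigma)$ with the following property. Let $B$ be a symmetric approximation (1) of order $k\le p/K$, and let $(\hat\theta,\hat\mu)$ be an optimal pair satisfying Assumptions 1 and 2. Set*

$$\varepsilon=K\min\Big\{\frac{dk}{p},\ \sqrt{\frac kp}\Big\}.$$

*Then:*

*(a) every pair satisfies $|c_{st}-R_{st}|\le\varepsilon$ and $|\hat\theta_{st}/w-g_{st}(R_{st})|\le\varepsilon$;*

*(b) the estimated graph satisfies $\{(s,t):|C_{st}|>\lambda+\varepsilon\}\subseteq\hat E\subseteq\{(s,t):|C_{st}|\ge\lambda-\varepsilon\}$.*

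The proof is in Section 8.

*Discussion.* The theorem is deterministic, and does not require the data to come from an Ising model. It is uniform over the weights and over $\mathcal L$, so even the exact marginal polytope does not help. For instance, with $k=\sqrt p$, a convex program with superpolynomially many variables selects the same edges as an $O(p^2)$ thresholding rule, except for pairs within $O(p^{-1/4})$ of the threshold.

## 5. Sparsistency

We first apply Theorem 1 to samples from a model of maximum degree $d$ with covariances $C^*$. Let $C_{\min}$ be the least $|C^*_{st}|$ over edges, let $C_{\max}$ be the greatest over non-edges, and let $\varepsilon_n=9\sqrt{(\log p)/n}$.

**Corollary 1.** *Let $B$ and $\varepsilon$ be as in Theorem 1, and suppose $|\mathbb EX_s|\le1-\sqrt\gamma-\varepsilon_n$ for all $s$. With probability at least $1-2/p^2$, the following hold for every $\lambda>0$ such that*

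$$\max_s\sum_{t:(s,t)\in E^*}(|C^*_{st}|-\lambda)_+\ +\ d\varepsilon_n\le(1-\sigma)\gamma/2.\tag{5}$$

*(a) If $C_{\max}+\varepsilon+\varepsilon_n<\lambda<C_{\min}-\varepsilon-\varepsilon_n$, then every solution of (3) has $\hat E=E^*$.*

*(b) If some solution has $\hat E=E^*$, then $C_{\max}-\varepsilon-\varepsilon_n\le\lambda\le C_{\min}+\varepsilon+\varepsilon_n$.*

So when $k=o(p)$ and (5) holds, the condition for thresholding to succeed is both necessary and sufficient, up to vanishing margins. Unlike the sufficient conditions of Yang & Ravikumar (2011), this requires no incoherence and no bound on the error of approximate inference.

We next allow arbitrary weights. For $p\ge5$ and $a,b\in(0,1)$, let $\mathcal F(a,b)$ consist of the following models with zero node parameters, under all labellings of the nodes. The graph has a path with two edges of correlation $b$, a disjoint edge of correlation $a$, and no other edges. Thresholding recovers these models exactly when $a>b^2$. Define

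$$r=\min\Big\{1,\ \frac{3(k-2)}{2(p-2)}\Big\}.$$

**Theorem 2.** *Fix $p\ge5$ and $2\le k\le p$, and let $n\to\infty$.*

*(a) Suppose $a<(1-r)b^2$. For every approximation (1) of order $k$, symmetric or not, there is a model in $\mathcal F(a,b)$ such that, with probability tending to one, no solution of (3) for any $\lambda>0$ has $\hat E=E^*$.*

*(b) For each $k\ge3$ there is a symmetric approximation of order $k$ with the following property. If $b\le1/4$ and $a>(1-r)b^2/(1-3br)$, then for some $\lambda$ it recovers every model in $\mathcal F(a,b)$ with probability tending to one.*

*In particular, an approximation of order $k$ that recovers all the families $\mathcal F(a,b)$ with $b\le1/4$ exists if and only if $k\ge(2p+2)/3$.*

The proof is in Section 9. The two bounds agree to leading order as $b\to0$. The proof of (b) also applies to the exact likelihood, with $r=1$, so the failure for small $b$ is caused by the approximation and not by the penalty.

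It matters that the weights in (1) are fixed. Wainwright et al. (2005) also optimize the TRW weights for each $\theta$. This amounts to using, over the pairwise local polytope, the concave entropy

$$H_{\rm opt}(\mu)=\sum_sH(X_s)-\max_{\mathcal T}\sum_{(s,t)\in\mathcal T}I(X_s;X_t),$$

where $\mathcal T$ ranges over spanning trees of the complete graph. The estimator then becomes a soft-thresholded form of the algorithm of Chow & Liu (1968).

**Proposition 1.** *For every Ising model on a forest and every sufficiently small $\lambda>0$, the estimator (3) based on $H_{\rm opt}$ has $\hat E=E^*$ with probability tending to one as $n\to\infty$.*

## 6. Examples

In the first two examples, node parameters are zero, $B$ is symmetric of order $o(p)$, and $n/\log p\to\infty$. We apply Corollary 1 with $\gamma=0.9$ and $\sigma=0.1$.

*Homogeneous trees.* Take a tree of bounded degree $d$ whose edge correlations all equal $b\in(0,1)$. With $\lambda=b-\min\{(b-b^2)/2,\ 1/(4d)\}$, every such $B$ is sparsistent, however strong the coupling.

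*A chain with one weak link.* Take a chain whose edge correlations are $1/5$, except for one equal to $1/50$. Then (5) eventually holds for all $\lambda$, while $C_{\max}=1/25>C_{\min}$. Every such $B$ fails, for every $\lambda$.

*Assumption 2 cannot be dropped.* Take the exact moments of a star with 17 leaves and edge correlations $1/2$, with zero node parameters and all other nodes isolated. Let $\lambda=1/4$, so that $R$ vanishes between leaves, and let all sets of 18 nodes be regions. By (4), $c_{st}\ge1/4$ on each edge. The sum of the leaves therefore has variance at least $(17/4)^2$ under $\hat\mu$. Some two leaves then have $c_{st}\ge1/256$, however large $p$ is.

**Summary.** Under the assumptions of Theorem 1, the reduction to thresholding persists for all symmetric provably convex approximations with regions of size $o(p)$. No fixed weights recover even the three-edge forests above until the regions contain two thirds of the variables. Our results do not cover nonconvex Kikuchi entropies or log-determinant bounds. Together with Proposition 1, they suggest tuning approximations for structure learning by letting the regions or their weights adapt to the data.

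## 7. Proofs of Lemmas and Propositions

We omit the subscript of $g$ when the pair is clear. The function $g$ is the derivative in $c$ of the mutual information of $q_c$. It satisfies $g(0)=0$ and $g'(c)=\frac1{16}\sum1/q_c\ge1$. Under Assumption 1, $q_c$ is a distribution for $|c|\le\gamma$, and

$$|c|\le\gamma/2\quad\Longrightarrow\quad q_c\ge\gamma/8\ \text{ and }\ |g(c)|\le2|c|/\gamma\le1.\tag{6}$$

**Lemma 1** (Cutting a Node). *Let $\mu$ maximize (1) at $\theta$, with covariances $c_{st}$. Then for every $v$,*

$$0\le\sum_T\alpha_{v,T}\,I(X_v;X_T)\le\sum_{u\ne v}\theta_{vu}c_{vu}.$$

*Proof.* Resample $v$ from its own marginal. The linear term of (1) falls by the right-hand sum. The terms $H(X_v\mid X_T)$ rise, in total, by the middle sum. Every other term at most loses a conditioning variable, so it does not fall. The objective cannot increase, which gives the claim. $\square$

The next lemma is the main estimate. It shows that additional conditioning variables $Y$ affect the response to resampling only through their mutual information with the individual spins. It needs no lower bound on the joint probabilities.

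**Lemma 2** (Resampling One Term). *Suppose Assumption 1 holds, and let $P$ be a law of $(X_v,X_u,Y)$ with pair marginal $q_c$. Obtain $Q$ in one of two ways: resample both spins from a distribution $q_{c'}$, or resample one spin from its own marginal and set $c'=0$. Let $\bar c$ lie between $c$ and $c'$, with $|\bar c|\le\gamma/2$. Then the right derivative $\Delta\in(-\infty,\infty]$ of $H(X_v\mid X_u,Y)$ along $(1-\tau)P+\tau Q$ at $\tau=0$ satisfies*

$$\Delta\ge(c-c')\,g(\bar c)-4M^4\big(I_P(X_u;Y)+I_P(X_v;Y)\big),\qquad M=8/\gamma.$$

*Proof.* Let $\pi_\tau(x_v\mid x_u,y)$ be the conditional law under the mixture, taken to be uniform where it is undefined. Its limit $\pi$ as $\tau\downarrow0$ is a version of the conditional law under $P$. The conditional entropy of the mixture is

$$(1-\tau)\,\mathbb E_P[-\log\pi_\tau]+\tau\,\mathbb E_Q[-\log\pi_\tau],$$

and $\mathbb E_P[-\log\pi_\tau]\ge\mathbb E_P[-\log\pi]$. Hence $\Delta\ge\mathbb E_P\log\pi-\mathbb E_Q\log\pi$.

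Let $\kappa(x_v\mid x_u)$ be the conditional law under $q_{\bar c}$. By (6), both $\kappa$ and the node marginals are at least $1/M$. Put $G=\pi/\kappa-1$, so that $|G|\le M|\pi-\kappa|\le M$. Put $\mathcal D=\mathbb E_P\log(\pi/\kappa)\ge0$. Since $(\mathbb E_P-\mathbb E_Q)\log\kappa=(c-c')g(\bar c)$ and $\log(\pi/\kappa)\le G$, we get

$$\Delta\ge(c-c')g(\bar c)+\mathcal D-\mathbb E_QG.\tag{7}$$

Write $Q=q_{c'}(x_v,x_u)\,\nu(y)$, where $\nu(y)$ is one of $P(y)$, $P(y\mid x_u)$ and $P(y\mid x_v)$. With $\nu_0(y)=P(y\mid x_u)$,

$$\mathbb E_QG=\sum_{x_v,x_u}q_{c'}\,\frac{q_c-q_{\bar c}}{q_{\bar c}}+\sum_{x_v,x_u}q_{c'}\sum_y(\nu-\nu_0)\,G.$$

The first sum equals $(c'-\bar c)(c-\bar c)\,g'(\bar c)$, which is at most zero.

For the second sum, fix $(x_v,x_u)$ and let $h^2=\sum_y(\sqrt\nu-\sqrt{\nu_0})^2$. Pinsker's inequality gives $\sum_y\nu_0G^2\le M^2\mathcal D/(2P(x_u))\le M^3\mathcal D$. We use the identity $\nu-\nu_0=(\sqrt\nu-\sqrt{\nu_0})^2+2\sqrt{\nu_0}(\sqrt\nu-\sqrt{\nu_0})$ and Cauchy–Schwarz to obtain

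$$\sum_y(\nu-\nu_0)G\le Mh^2+2h\sqrt{M^3\mathcal D}\le2M^3h^2+\mathcal D.$$

Finally, for $z\in\{u,v\}$,

$$\sum_y\Big(\sqrt{P(y\mid x_z)}-\sqrt{P(y)}\Big)^2\le\mathrm{KL}\big(P_{Y\mid x_z}\,\|\,P_Y\big)\le M\,I_P(X_z;Y).$$

So $h^2\le2M\big(I_P(X_u;Y)+I_P(X_v;Y)\big)$ in all three cases. Substituting in (7), the terms $\mathcal D$ cancel and the lemma follows. $\square$

**Lemma 3** (Stability). *Let $\mu^*$ be the moment vector of an Ising model. Suppose $\hat\phi^{(i)}\to\mu^*$ and $\lambda_i\to\lambda\in[0,\infty)$. Any corresponding sequence of optimal pairs is bounded. Each limit point consists of a parameter and a maximizer of (1) at that parameter, which matches the means and satisfies (4) for $(\mu^*,\lambda)$.*

*Proof.* Resampling $V$ shows that $\mathcal L$ contains all point masses, so $B(\theta)\ge\max_x\langle\theta,\phi(x)\rangle$. The point $\mu^*$ is interior to the marginal polytope. For large $i$, the objective (3) is therefore at least a fixed positive multiple of $\|\theta\|$, while its minimum is at most $B(0)$. This gives boundedness, and the optimality conditions are preserved under limits. $\square$

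**Proof of Proposition 1.** Conditions (4) use only concavity, so they hold for $H_{\rm opt}$. Let $\mu^R$ be the pairwise pseudomarginal with means $m$ and covariances $R$. Over the box $|c_{st}-C_{st}|\le\lambda$, the point $R$ minimizes every mutual information, while $\hat\mu$ minimizes $\langle\hat\theta,\cdot\rangle$. So $\mu^R$ also maximizes (1) at $\hat\theta$.

For $\hat\phi$ near $\mu^*$, all cells of $\mu^R$ are positive. Stationarity in the covariances then gives $\hat\theta_{st}=\rho_{st}\,g(R_{st})$. Here $\rho$ is a convex combination of indicators of maximum spanning trees for the mutual informations of $\mu^R$.

In the true model, each edge has positive mutual information. By strict data processing for positive transition kernels, each non-edge within a component has less than every edge on the path joining its ends. These strict inequalities persist for $\mu^R$ when $\lambda$ is small and $\hat\phi$ is near $\mu^*$. For such $\lambda$ and $\hat\phi$ near enough, $R$ also vanishes between components. Every maximum spanning tree then consists of $E^*$ and pairs with $R_{st}=0$. Hence $\hat E=E^*$. $\square$

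## 8. Proof of the Closed Form

We prove Theorem 1 by resampling one pair at a time. This bounds the error at that pair by a fraction of the largest error, as in the contraction argument of Dobrushin (1968).

Assume $k\le p/2$. Write $\omega=w/2$, $\delta=2k/p$, $\eta=\hat\theta/w$ and $\xi=\min\{dk/p,\sqrt{k/p}\}$. Constants $K_i$ depend only on $\gamma$ and $\sigma$. For distinct nodes $v,u,u'$, with $T$ ranging over subsets of $V\setminus\{v\}$,

$$\sum_{T\ni u}\alpha_{|T|}=\omega,\qquad\sum_{T\ni u,u'}\alpha_{|T|}\le\delta\omega.\tag{8}$$

The inequality holds because a fraction $(j-1)/(p-2)$ of the sets of size $j$ that contain $u$ also contain $u'$.

Call a pair *aligned* if $\eta_{st}c_{st}>0$. By (4), an aligned pair lies in $\hat E$ and has $c_{st}=R_{st}\ne0$. By Assumption 2 it has $|R_{st}|<\gamma/2$. Let $\Gamma$ be the maximum of $(|\eta_{st}|-|g(R_{st})|)_+$ over aligned pairs, or zero if there are none. By (6), every aligned pair satisfies

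$$\eta_{st}c_{st}\le R_{st}\,g(R_{st})+\Gamma|R_{st}|\le(1+\Gamma)|R_{st}|.\tag{9}$$

*Step 1: a typical region carries little information about a node.* Lemma 1, (9) and Assumption 2 give $\sum_T\alpha_{|T|}I(X_v;X_T)\le\omega(1+\Gamma)$ for every $v$.

Within $V\setminus\{v\}$, a set $S$ of size $j-1$ has $p-j$ supersets $T$ of size $j$, and each such $T$ has $j$ subsets of size $j-1$. Also $I(X_v;X_S)\le I(X_v;X_T)$ when $S\subset T$, and $j/(p-j)\le\delta$ for $j<k$. Therefore

$$\sum_{S\subseteq V\setminus\{v\}}\alpha_{|S|+1}\,I(X_v;X_S)\le\delta\omega(1+\Gamma).\tag{10}$$

*Step 2: resampling a pair.* Fix any pair $W=\{s,t\}$. Let $\bar c$ be $c_{st}$ clipped to $[-\gamma/2,\gamma/2]$. Call $c'\in\{-\gamma,\gamma\}$ *admissible* if $\bar c$ lies between $c_{st}$ and $c'$. Let $\mathcal A$ be the set of aligned pairs with exactly one end in $W$. We claim that for every admissible $c'$,

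$$(c'-c_{st})\big(\eta_{st}-g(\bar c)\big)\le\Gamma\sum_{e\in\mathcal A}|R_e|+K_1\xi(1+\Gamma).\tag{11}$$

Let $D=\min\{d,\lceil\sqrt{p/k}\,\rceil\}$, so that $D\delta\le4\xi$. At each of $s$ and $t$, keep the $D$ pairs of $\mathcal A$ with largest $|R_e|$, or all of them if there are fewer. Call the kept set $\mathcal A'$. A pair is discarded only if $D<d$, and then it has $|R_e|\le1/D\le\xi$. Since $\sum_{\mathcal A}|R_e|\le\gamma$, (6) gives

$$\sum_{e\in\mathcal A\setminus\mathcal A'}R_e\,g(R_e)\le2\xi.\tag{12}$$

Let $N$ consist of $W$ and the ends of the pairs in $\mathcal A'$, so that $|N|\le2D+2$.

Obtain $\mu'\in\mathcal L$ from $\hat\mu$ by resampling $W$ from $q_{c'}$. The derivative of the objective in (1) from $\hat\mu$ towards $\mu'$ is at most zero. Resampling preserves the means and removes the covariances between $W$ and its complement. Pairs that are not aligned have $\eta_ec_e\le0$. So the linear term contributes at least

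$$w\Big[(c'-c_{st})\,\eta_{st}-\sum_{e\in\mathcal A}\eta_ec_e\Big].\tag{13}$$

We divide the entropy terms $(v,T)$ into three groups.

(i) *Terms with $T\cap N=\{u\}$ and $\{u,v\}\in\mathcal A'\cup\{W\}$.* The variables $Y=X_{T\setminus\{u\}}$ are not resampled, so Lemma 2 applies. Its main term is $\beta_W=(c_{st}-c')g(\bar c)$ for the pair $W$. For $e\in\mathcal A'$ we use $R_e$ as the intermediate point, and the main term is $\beta_e=R_e\,g(R_e)$. By (6), $\sum_e|\beta_e|\le3$, where the sum includes $W$.

There are at most $2(2D+1)$ ordered pairs $(v,u)$ in this group. By (8), each has total weight between $(1-2D\delta)\omega$ and $\omega$. We sum the information terms using (10) at both $u$ and $v$. The group contributes at least

$$w\sum_e\beta_e-12D\delta\omega-16M^4(2D+1)\,\delta\omega(1+\Gamma).$$

(ii) *Other terms with $v\notin W$ or $T\cap W=\emptyset$.* Resampling changes such a term to $H(X_v\mid X_{T\setminus W})$ or to $H(X_v)$, so it does not fall. By concavity its derivative is nonnegative.

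(iii) *The remaining terms.* Here $v\in W$, and $T$ contains both the other node of $W$ and a further node of $N$. By (8), these terms have total weight at most $4D\delta\omega$. By concavity, each has derivative at least $-\log2$.

The entropy therefore contributes at least $w\big[\sum_e\beta_e-K_0\xi(1+\Gamma)\big]$. Adding (13) and dividing by $w$ gives

$$(c'-c_{st})\big(\eta_{st}-g(\bar c)\big)\le\sum_{e\in\mathcal A}\eta_ec_e-\sum_{e\in\mathcal A'}R_e\,g(R_e)+K_0\xi(1+\Gamma).$$

Now (9) and (12) yield (11).

*Step 3: bounding $\Gamma$.* Suppose $\Gamma>0$, and let $(s,t)$ attain it. Then $\bar c=c_{st}=R_{st}$, so $c'=\gamma\,\mathrm{sign}(R_{st})$ is admissible. By Assumption 2, $\sum_{\mathcal A}|R_e|\le(1-\sigma)\gamma-2|R_{st}|$. Thus (11) gives

$$(\gamma-|R_{st}|)\,\Gamma\le\big((1-\sigma)\gamma-2|R_{st}|\big)\Gamma+K_1\xi(1+\Gamma).$$

Hence $\sigma\gamma\Gamma\le K_1\xi(1+\Gamma)$. Since $\xi\le K^{-1/2}$, a large $K$ ensures $K_1\xi\le\sigma\gamma/2$. Then $\Gamma\le2K_1\xi/(\sigma\gamma)\le1$. It follows that the right side of (11) is at most $K_2\xi$ for every pair.

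*Step 4: conclusion.* Suppose $|c_{st}|>\gamma/2$. The pair is then not aligned, and $c'=-\gamma\,\mathrm{sign}(c_{st})$ is admissible. The left side of (11) equals $(\gamma+|c_{st}|)(|\eta_{st}|+|g(\bar c)|)\ge\gamma^2/2$. This is impossible for large $K$.

So every pair has $\bar c=c_{st}$. Both values of $c'$ are then admissible, and both are at distance at least $\gamma/2$ from $c_{st}$. Taking $K\ge2K_2/\gamma$, we obtain

$$|\eta_{st}-g(c_{st})|\le\varepsilon.$$

For an aligned pair this is part (a), because $c_{st}=R_{st}$. For any other pair, $\eta_{st}\,g(c_{st})\le0$, so $|\eta_{st}|+|g(c_{st})|\le\varepsilon$. The value $R_{st}$ is the point of $[C_{st}-\lambda,C_{st}+\lambda]$ nearest zero, so it lies between $0$ and $c_{st}$. Using $g'\ge1$,

$$|c_{st}-R_{st}|\le|g(c_{st})|\le\varepsilon,\qquad|\eta_{st}-g(R_{st})|\le|\eta_{st}|+|g(c_{st})|\le\varepsilon.$$

For part (b), if $|C_{st}|>\lambda+\varepsilon$ then $|g(R_{st})|\ge|R_{st}|>\varepsilon$, so $\hat\theta_{st}\ne0$. If $|C_{st}|<\lambda-\varepsilon$ then $|c_{st}|\le\varepsilon$. Hence $|C_{st}-c_{st}|<\lambda$, and (4) forces $\hat\theta_{st}=0$. $\square$

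## 9. Proofs of the Sparsistency Results

**Proof of Corollary 1.** By Hoeffding's inequality and a union bound, all sample moments are within $\sqrt{8(\log p)/n}$ of their expectations with probability at least $1-2/p^2$. All sample means and covariances are then accurate to $\varepsilon_n$.

In case (a), $R$ vanishes outside $E^*$. In case (b), $\hat E=E^*$. In both cases the pairs of $\hat E$ with $R_{st}\neq0$ lie in $E^*$. So $d$ is a valid degree bound, and (5) gives Assumption 2. Both claims now follow from Theorem 1(b). $\square$

**Proof of Theorem 2.** For $W\subseteq V$, put

$$H^W_\alpha=\sum_{v\in W}\sum_T\alpha_{v,T}\,H(X_v\mid X_{T\cap W}).$$

Dropping conditioning variables shows that, for any partition of $V$ into blocks $W$,

$$H_\alpha\le\sum_WH_\alpha^W,\quad\text{with equality when the blocks are independent.}\tag{14}$$

Each $H^W_\alpha$ is concave and invariant under flipping all the spins of $W$. Averaging over this flip therefore does not decrease it.

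For $W=\{s,u,t\}$ and a fixed $y\in(0,1)$, consider the laws

$$P_z=\tfrac18\,(1+y\,x_sx_u+y\,x_ux_t+z\,x_sx_t),\qquad2y-1\le z\le1.$$

Write $I_{st}=I(X_s;X_t)$ and $\Lambda=3\log2-H(X_W)-I_{su}-I_{ut}-I_{st}$. Then $H(X_s\mid X_u)=\log2-I_{su}$ and $H(X_s\mid X_u,X_t)=\log2-I_{su}-I_{st}-\Lambda$, and likewise for the other nodes. By (2), the concave function $f(z)=H^W_\alpha(P_z)$ equals a constant minus $w_{st}I_{st}+w_{sut}\Lambda$. Hence

$$-f'(z)=(w_{st}-w_{sut})\tanh^{-1}z+w_{sut}\,J(z),\qquad J(z)=\frac14\log\frac{(1+z)^2-4y^2}{(1-z)^2}.\tag{15}$$

We have $J(y^2)=0$. Also $J'\ge1$, because $J'$ is the average of the reciprocals of four positive numbers with mean one.

For $0\le\lambda<b^2$, set $y=b-\lambda$ and $z_0=b^2-\lambda>0$. Then

$$y^2-z_0=\lambda(1-2b+\lambda),\qquad1+z_0-2y=(1-b)^2+\lambda>0.\tag{16}$$

*Part (a).* Here $r<1$. Summing (2) over all pairs and over all triples gives

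$$\sum_{\{s,t\}}w_{st}=\sum_{v,T}\alpha_{v,T}|T|>0,\qquad\sum_{\{s,u,t\}}w_{sut}=\sum_{v,T}\alpha_{v,T}\binom{|T|}2\le\frac{k-2}2\sum_{\{s,t\}}w_{st}.\tag{17}$$

Each triple contains three pairs, and each pair lies in $p-2$ triples. So there are $s,t,u$ with $w_{st}>0$ and $r':=w_{sut}/w_{st}\le r$. Choose a model in $\mathcal F(a,b)$ whose path is $s,u,t$, and let $\mu^*$ be its moment vector.

By the law of large numbers, it suffices to rule out recovery for all $\hat\phi$ in a neighborhood of $\mu^*$. Suppose instead that $\hat E=E^*$ along a sequence $\hat\phi^{(i)}\to\mu^*$ with penalties $\lambda_i$. Each edge $e$ has a leaf as one end, so Lemma 1 gives $\hat\theta_ec_e\ge0$. Since $C_e>0$ for large $i$, (4) then gives $c_e=C_e-\lambda_i\ge0$. In particular $\limsup\lambda_i\le a$.

Pass to a limit using Lemma 3. We obtain $\lambda\le a<b^2$, a parameter whose edge coordinates vanish outside $E^*$, and a maximizer $\hat\mu$ with zero means. It has $c_{su}=c_{ut}=y$ and $c_{st}\ge z_0$.

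By $\log(1+x)\le x$ and (16),

$$-J(z_0)\le\frac{y^2-z_0}{(1+z_0-2y)(1+z_0+2y)}\le\lambda.$$

So (15) gives

$$-f'(z_0)/w_{st}\ge(1-r')z_0-r'\lambda=(1-r')b^2-\lambda>0.$$

By concavity, some $z$ slightly below $z_0$ has $f(z)>f(c_{st})$. Resample $W$ from $P_z$. This leaves the linear term of (1) unchanged. By (14) and flip averaging, the entropy before resampling is at most $f(c_{st})+H^{V\setminus W}_\alpha(\hat\mu)$. Afterwards it equals $f(z)+H^{V\setminus W}_\alpha(\hat\mu)$. This contradicts the maximality of $\hat\mu$.

*Part (b).* If only $\alpha_{k-1}$ is positive, then (17) is an equality and $w_{sut}/w=3(k-2)/(2(p-2))$. If this ratio exceeds one, add weight to $\alpha_1$ until it equals one. We thus have symmetric weights with $\alpha_{k-1}>0$ and $w_{sut}/w=r>0$.

Choose $\lambda$ with $(1-r)b^2/(1-3br)<\lambda<\min\{a,b^2\}$. The lower bound says that $(1-r)z_0<r\lambda(1-3b)$. By (16) and $J'\ge1$, we have $J(z_0)\le-\lambda(1-2b)$. Also $\tanh^{-1}z_0\le z_0/(1-b^4)$ and $(1-2b)(1-b^4)\ge1-3b$. Together these give $f'(z_0)>0$. Since $f'(y^2)\le0$, there is $z^\circ\in(z_0,y^2]$ with $f'(z^\circ)=0$.

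Let $\mu^\circ$ be the product of $P_{z^\circ}$ on the path, the zero-mean law with correlation $a-\lambda$ on the third edge, and uniform spins elsewhere. A flip-invariant law on at most three spins is determined by its correlations. Let $\theta^\circ$ vanish except on the three edges. On each edge, let it be minus the partial derivative of that component's $H^W_\alpha$ in the edge's correlation, at $\mu^\circ$.

On each component, $\mu^\circ$ is a stationary point, and hence a maximizer, of the concave objective. By (14), it maximizes (1) at $\theta^\circ$. Lemma 1 at the leaves shows that $\theta^\circ$ is positive on all three edges. Thus (4) holds for the exact moments. Its inequality is strict on every non-edge, because $b^2-\lambda<z^\circ<b^2$.

We check uniqueness. Optimal pairs are the saddle points of $\langle\theta,\mu-\mu^*\rangle+H_\alpha(\mu)+\lambda\sum|\theta_{st}|$. So if $(\theta,\mu)$ is optimal, then $(\theta,\mu^\circ)$ and $(\theta^\circ,\mu)$ are optimal too.

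- Since $\mu^\circ$ is a strictly positive joint law, stationarity at $\mu^\circ$ forces $\theta=\theta^\circ$.
- Every term with $|T|=k-1$ is affine on the segment from $\mu^\circ$ to $\mu$. The strictly positive pseudomarginals $\mu^\circ$ and $(\mu^\circ+\mu)/2$ therefore have the same single-spin conditionals in each set of $k$ nodes. These conditionals determine a positive law, so $\mu$ and $\mu^\circ$ have the same pair marginals.

By Lemma 3, for $\hat\phi$ near $\mu^*$ every optimal pair has $\hat\theta_e\ne0$ on $E^*$ and $|C_e-c_e|<\lambda$ elsewhere. Hence $\hat E=E^*$.

The last statement of the theorem follows because $r=1$ exactly when $k\ge(2p+2)/3$. $\square$

*Sharpness of Theorem 1.* In part (b), take $b=1/4$, $a=1/16$ and $0<r\le1/2$. We may choose $\lambda=b^2-r/64$. For the exact moments, Assumptions 1 and 2 hold with $\gamma=1$, $\sigma=1/8$ and $d=2$. The pair $(s,t)$ is excluded from $\hat E$, although its covariance exceeds $\lambda$ by $r/64$. So for $k\ge3$, the order $k/p$ in Theorem 1 cannot be improved.
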